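\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Latent Scale and the Existence of Maximum Likelihood Estimates
in Categorical Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sablica, Hornik, and Rusch proved that overlap of the structure vectors
characterizes existence of a finite maximum likelihood estimate (MLE) in latent
polyhedral categorical response models. We give a simpler proof. The likelihood
is the probability of one system of linear inequalities. When the scale of the
latent noise is written as an extra coordinate, a normalized maximizing sequence
has a limit point. That point gives an MLE if its scale is positive and a
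separating direction if its scale is zero. The proof uses one convergent
subsequence and one inclusion of events. It needs no cone geometry and no tail
bound, and it removes the continuity hypothesis from the theorem. We also derive
the companion uniqueness theorem from the ordinary Pr\'ekopa--Leindler
inequality.
\end{abstract}

\noindent\textbf{Keywords}\quad Separation $\cdot$ overlap $\cdot$ latent scale
$\cdot$ structure vectors $\cdot$ log-concavity

\section{Introduction}

When the coefficients of a categorical regression grow without bound during
fitting, the latent noise becomes negligible beside the linear predictor. The
fit is approaching a model with no noise at all. Such a model can account for
the data only if they are separated. This paper turns that familiar picture into
a proof of the existence criterion for the maximum likelihood estimate (MLE).

For binary and logistic models the criterion goes back to \citet{Silvapulle} and
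\citet{AA}. The main theorem of \citet[Theorem~1]{SHRa} extends it to all latent
polyhedral models, among them choice, cumulative-link, and ranking models, with
no concavity or rank assumption. Their proof passes from two lemmas on cones to a
uniform bound on the smallest threshold, dominates the likelihood by marginal
distribution functions, and maximizes over a large ball. Two later proofs treat
neighboring settings. For rapidly varying reference-ratio models,
\citet[Proposition~3]{SHRb} take the limiting direction of a divergent sequence,
find a likelihood factor that vanishes along it, and again maximize over a ball.
For binomial regression, \citet[Theorem~S1]{Kosmidis} maximizes over an upper
level set. These arguments have two stages. They first confine the search to a
bounded set, and then use continuity to find a maximizer there.

One stage is enough. The whole likelihood can be written as
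$L(\bm\beta)=\P(\bm W\le S\bm\beta)$, so that
\[
L(\bm d/\sigma)=\P(\sigma\bm W\le S\bm d),\qquad \sigma>0.
\]
The right side still makes sense at $\sigma=0$, where it is the indicator of the
separation inequalities $S\bm d\ge\bm 0$. We normalize the pair $(\bm d,\sigma)$
and pass to the limit inside the event. The same limit then rules out divergence
and produces the maximizer.

The devices involved are old. Homogeneous coordinates give the cosmic closure of
\citet[Chapter~3]{RW}, scale normalization is standard in discrete choice
\citep{Manski}, and \citet{Verbeek} studies compactifications of generalized
linear models. The contribution here is the proof of sufficiency obtained by
using such coordinates inside the latent event. Necessity already has a direct
proof in \citet{SHRa}, and we keep their argument.

Section~\ref{sec:framework} fixes the notation. Section~\ref{sec:existence}
proves the existence theorem and compares the proof with the earlier ones.
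Section~\ref{sec:uniqueness}, which is not needed for existence, treats
uniqueness.

\section{Latent Thresholds and Separation}
\label{sec:framework}

\subsection{The Likelihood as a Single Probability}

Let $y_{ij}$ be the number of responses of observation $i$ in category $j$, and
call $(i,j)$ \emph{observed} if $y_{ij}>0$. There are finitely many observed
pairs. Each has a known matrix $B_{ij}\in\R^{p\times q_{ij}}$ and a cumulative
distribution function (CDF) $G_{ij}$ on $\R^{q_{ij}}$. As in \citet{SHRa}, the
likelihood is
\begin{equation}
\label{eq:likelihood}
L(\bm\beta)=\prod_{(i,j)\text{ observed}}G_{ij}(B_{ij}'\bm\beta)^{y_{ij}},
\qquad \bm\beta\in\R^p,
\end{equation}
and a \emph{finite MLE} is a maximizer of $L$ on $\R^p$. Inequalities between
vectors are read coordinate by coordinate.

For each observed pair take $y_{ij}$ random vectors with CDF $G_{ij}$, all of
them mutually independent. Stack these vectors into $\bm W$, and stack the
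matching copies of $B_{ij}'$ into a matrix $S$. By independence,
\begin{equation}
\label{eq:single}
L(\bm\beta)=\P(\bm W\le S\bm\beta).
\end{equation}

\subsection{Separating Directions and Overlap}

The columns of the matrices $B_{ij}$, which are the rows of $S$, are the
\emph{structure vectors}. Write $\mathcal S$ for the set they form and $V$ for
its span. Since $\ker S=V^\perp$, the matrix $S$ is injective on $V$, and
projecting $\bm\beta$ orthogonally onto $V$ leaves $L(\bm\beta)$ unchanged.

A \emph{separating direction} is a vector $\bm d\in V\setminus\{\bm 0\}$ with
$S\bm d\ge\bm 0$. This covers both complete and quasi-complete separation. The
set $\mathcal S$ has \emph{overlap} if there is no separating direction.

\section{Existence of a Finite Maximizer}
\label{sec:existence}

\subsection{The Overlap Criterion}

Following \citet{SHRa}, call a CDF $G$ \emph{strictly threshold-increasing on
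its positive region} if
\begin{equation}
\label{eq:strict}
G(\bm b+\bm a)>G(\bm b)
\quad\text{whenever } G(\bm b)>0,\ \bm a\ge\bm 0,\ \bm a\ne\bm 0.
\end{equation}
The next statement is their Theorem~1, with the assumption that the $G_{ij}$ are
continuous deleted from both parts.

\begin{theorem}
\label{thm:main}
Let $L$ be the likelihood in Equation~\ref{eq:likelihood}.
\begin{enumerate}[(a)]
\item Overlap of $\mathcal S$ implies that a finite MLE exists.
\item Suppose that $L$ is not identically zero and that every $G_{ij}$ satisfies
Equation~\ref{eq:strict}. Then overlap is also necessary for a finite MLE to
exist.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $M=\sup L$. We may assume $M>0$, since otherwise every point is a
maximizer. Choose $\bm\beta_k\in V$ with $L(\bm\beta_k)\to M$, and set
\[
(\bm d_k,\sigma_k)=\frac{(\bm\beta_k,1)}{\|\bm\beta_k\|+1}.
\]
After passing to a subsequence, $(\bm d_k,\sigma_k)\to(\bm d,\sigma)\in
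V\times[0,1]$ with $\|\bm d\|+\sigma=1$. By Equation~\ref{eq:single}, the event
$E_k=\{\sigma_k\bm W\le S\bm d_k\}$ has probability $L(\bm\beta_k)$. If
infinitely many $E_k$ occur, then $\sigma\bm W\le S\bm d$ by taking limits. Hence
\begin{equation}
\label{eq:key}
\P(\sigma\bm W\le S\bm d)
\ \ge\ \P\Bigl(\bigcap_{n}\bigcup_{k\ge n}E_k\Bigr)
\ =\ \lim_{n\to\infty}\P\Bigl(\bigcup_{k\ge n}E_k\Bigr)
\ \ge\ M\ >\ 0.
\end{equation}
If $\sigma=0$, this gives $S\bm d\ge\bm 0$ with $\|\bm d\|=1$, contrary to
overlap. So $\sigma>0$, and Equation~\ref{eq:key} reads $L(\bm d/\sigma)\ge M$.

(b) Let $\bm d$ be a separating direction. Then $S\bm d\ge\bm 0$, and
$S\bm d\ne\bm 0$ because $S$ is injective on $V$. At a maximizer $\bm\beta$ all
factors of $L$ would be positive. Passing to $\bm\beta+\bm d$ lowers none of them
and, by Equation~\ref{eq:strict}, raises at least one. So there is no maximizer.
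\end{proof}

\subsection{Comparison and Consequences}

\noindent\textbf{The earlier route.}
The proof in \citet{SHRa} can be shortened by skipping the cone
characterizations and working directly from the definition of overlap, as
\citet{SHRb} do in their setting. Three steps then remain. Compactness of the
unit sphere yields a threshold that tends to $-\infty$ along a divergent
sequence. A marginal tail bound for the factor containing that threshold sends
the likelihood to zero. A second compactness argument, together with continuity,
yields a maximizer on a ball.

The proof above uses compactness once and never selects a structure vector, a
factor, or a marginal distribution. Equation~\ref{eq:key}, which is the reverse
Fatou inequality for events, replaces the tail bound when $\sigma=0$ and the
continuity argument when $\sigma>0$. The only tools are the Bolzano--Weierstrass
theorem and continuity of probability along decreasing events.

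\medskip
\noindent\textbf{Maximizing sequences.}
Since $\sigma>0$, the chosen subsequence $\bm\beta_k=\bm d_k/\sigma_k$ converges
to $\bm d/\sigma$. Under overlap and with $L\not\equiv0$, every maximizing
sequence in $V$ therefore has a subsequence that converges to an MLE. In
particular, the maximizers in $V$ form a compact set. Taking the supremum and the
sequence within a nonempty closed set $\Theta\subseteq V$ shows in the same way
that overlap gives a maximizer on $\Theta$.

\medskip
\noindent\textbf{Latent atoms.}
The $G_{ij}$ may have jumps, but the weak inequalities in the definition of a
CDF matter. Take one success and one failure in an intercept-only binary model,
with a strictly increasing CDF $F$ satisfying $F(0-)=1/2$ and $F(0)=3/4$. The
likelihood $F(\beta)\{1-F(\beta)\}$ does not attain its supremum $1/4$. It is not
of the form in Equation~\ref{eq:likelihood}, because $t\mapsto1-F(-t)$ is not
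right-continuous.

\section{Log-Concave Latent Densities and Uniqueness}
\label{sec:uniqueness}

\subsection{Strict Inequality by Parallel Cuts}

The uniqueness theorem of \citet{SHRa} rests on a strict inequality of
\citet{Aristodemou}, which they quote as their Theorem~2. We prove it here by the
parallel cuts that \citet{HO} used for the Brunn--Minkowski inequality.

We need only the ordinary Pr\'ekopa--Leindler inequality
\citep[see][Theorem~7.1]{Gardner}, without its equality cases. It states that if
$0<\lambda<1$ and nonnegative integrable functions $u,v,w$ on $\R^r$ satisfy
$w(\lambda\bm x+(1-\lambda)\bm y)\ge u(\bm x)^\lambda v(\bm y)^{1-\lambda}$ for
all $\bm x,\bm y$, then $\int w\ge(\int u)^\lambda(\int v)^{1-\lambda}$. Recall
also that a convex set has a Lebesgue-null boundary, and that a finite concave
function on an open convex set is continuous.

\begin{lemma}
\label{lem:strict}
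Let the probability measure $\mu$ have a density $f$ that is positive and
strictly log-concave on an open convex set $D\subseteq\R^r$ and zero elsewhere.
Let $0<\lambda<1$, and let $A,B\subseteq D$ be convex sets of positive measure
whose symmetric difference has positive measure. Then
\[
\Delta(A,B):=\mu(\lambda A+(1-\lambda)B)-\mu(A)^\lambda\mu(B)^{1-\lambda}>0.
\]
\end{lemma}

\begin{proof}
To begin, let $A,B\subseteq D$ be any convex sets of positive measure. The ratio
\[
\frac{f(\lambda\bm x+(1-\lambda)\bm y)}{f(\bm x)^\lambda f(\bm y)^{1-\lambda}}
\]
is continuous on $D\times D$, equals $1$ for $\bm x=\bm y$, and exceeds $1$
otherwise. Let $c$ be its infimum on $A\times B$. The Pr\'ekopa--Leindler
inequality with $u=f1_A$, $v=f1_B$, and $w=c^{-1}f1_{\lambda A+(1-\lambda)B}$
gives
\[
\Delta(A,B)\ge(c-1)\,\mu(A)^\lambda\mu(B)^{1-\lambda}.
\]
Thus $\Delta\ge0$ always, and $\Delta>0$ for sets that lie in disjoint compact
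subsets of $D$. We reduce the lemma to this case.

Suppose that $A_-=A\cap\{\bm a'\bm x\le s\}$, with $\bm a\ne\bm 0$, carries a
fraction $\tau\in(0,1)$ of the measure of $A$. Hyperplanes are null, so for some
$t$ the set $B_-=B\cap\{\bm a'\bm x\le t\}$ carries the same fraction of the
measure of $B$. Put $A_+=A\setminus A_-$ and $B_+=B\setminus B_-$. The two sets
$\lambda A_\pm+(1-\lambda)B_\pm$ are disjoint subsets of
$\lambda A+(1-\lambda)B$, since they lie on opposite sides of the hyperplane
$\bm a'\bm x=\lambda s+(1-\lambda)t$. The two terms
$\mu(A_\pm)^\lambda\mu(B_\pm)^{1-\lambda}$ sum to
$\mu(A)^\lambda\mu(B)^{1-\lambda}$. Therefore
\[
\Delta(A,B)\ge\Delta(A_-,B_-)+\Delta(A_+,B_+)\ge\Delta(A_-,B_-).
\]
For $\tau=1$, the bound $\Delta(A,B)\ge\Delta(A_-,B_-)$ holds with $B_-=B$. By
cutting along the faces in turn, we can thus shrink $A$ to any closed cube it
contains, and $B$ to some convex subset of positive measure, without increasing
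$\Delta$. The same holds with the two sets interchanged.

Now assume $\mu(A\setminus B)>0$, the other case being symmetric. Boundaries are
null, so the open set $\operatorname{int}A\setminus\operatorname{cl}B$ is
nonempty and contains a closed cube $Q$. Shrink $(A,B)$ to $(Q,B_1)$. The convex
set $B_1$ has positive measure and so contains a closed cube $R$. Shrink
$(Q,B_1)$ to $(A_1,R)$. Since $Q$ and $R$ are disjoint compact subsets of $D$, we
obtain $\Delta(A,B)\ge\Delta(A_1,R)>0$.
\end{proof}

\subsection{Uniqueness of the Estimable Component}

In a latent polyhedral model, $G_{ij}(\bm b)=\P(H_{ij}\bm U_i\le\bm b)$ for a
known matrix $H_{ij}$ and a latent vector $\bm U_i$ with values in a set $D_i$.
Write $\mathcal C_{ij}(\bm b)=\{\bm u\in D_i:H_{ij}\bm u\le\bm b\}$. The factor
is \emph{threshold-identifiable} if, for any two distinct thresholds at which
$G_{ij}$ is positive, $\bm U_i$ falls in the symmetric difference of the two
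sets $\mathcal C_{ij}$ with positive probability. The following result is
Theorem~4 of \citet{SHRa}. The passage from the lemma to the likelihood follows
theirs.

\begin{theorem}
\label{thm:unique}
Suppose that $L\not\equiv0$, that every observed factor is
threshold-identifiable, and that each $\bm U_i$ has a positive, strictly
log-concave density on an open convex set $D_i$. Then overlap is necessary and
sufficient for a finite MLE. Under overlap, $\log L$ is strictly concave on the
convex set $\mathcal D=\{\bm\beta\in V:L(\bm\beta)>0\}$, there is exactly one
maximizer $\widehat{\bm\beta}$ in $V$, and the maximizers in $\R^p$ form the set
$\widehat{\bm\beta}+V^\perp$. If $\log L$ is differentiable on $\mathcal D$, no
point of $\mathcal D$ other than $\widehat{\bm\beta}$ is critical.
\end{theorem}

\begin{proof}
Fix an observed factor and drop its indices. If $G(\bm b)>0$ and
$\bm a\ge\bm 0$ is nonzero, then $\mathcal C(\bm b)\subseteq
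\mathcal C(\bm b+\bm a)$, and identifiability gives the difference positive
probability. So Equation~\ref{eq:strict} holds, and Theorem~\ref{thm:main} gives
the first claim.

Let $\bm b_0\ne\bm b_1$ be thresholds at which $G$ is positive, and let
$0<\lambda<1$. The set $\mathcal C(\lambda\bm b_0+(1-\lambda)\bm b_1)$ contains
$\lambda\mathcal C(\bm b_0)+(1-\lambda)\mathcal C(\bm b_1)$, so
Lemma~\ref{lem:strict} gives
\[
G(\lambda\bm b_0+(1-\lambda)\bm b_1)>G(\bm b_0)^\lambda G(\bm b_1)^{1-\lambda}.
\]
For distinct $\bm\beta_0,\bm\beta_1\in\mathcal D$, this applies to every factor
whose thresholds differ at the two points. There is at least one such factor
because $S$ is injective on $V$, and the other factors are positive constants on
the segment. Multiplying gives
$L(\lambda\bm\beta_0+(1-\lambda)\bm\beta_1)>
L(\bm\beta_0)^\lambda L(\bm\beta_1)^{1-\lambda}$. Hence $\mathcal D$ is convex
and $\log L$ is strictly concave on it. Such a function has at most one
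maximizer, and any critical point is a maximizer. The maximizers in $\R^p$ are
the points that project onto $\widehat{\bm\beta}$.
\end{proof}

\section{Conclusion}

A maximizing sequence, normalized together with the latent scale, has a limit
point at which the probability of the data is at least the supremum of the
likelihood. If that supremum is positive, the point is either a finite MLE or a
separating direction. This proves sufficiency of overlap for arbitrary latent
distributions and designs of any rank, and strict threshold monotonicity gives
the converse.

The argument uses the fact that the thresholds scale with the parameter.
Reference-ratio models generally lack this property, and for heavy-tailed links
in that family overlap need not give a finite MLE \citep[Proposition~5]{SHRb}.

\end{document}
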